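\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\osc}{osc}

\title{How Much Must a Near-Optimal Agent Know?\\ Sharp Information Bounds with Randomness, Memory and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real agents are not optimal, so a theory of implicit world models should say how much an imperfect agent must know. Harwood, Faustino and Altair proved that, in a uniformly random Controlled Markov Process with $n$ states and $m$ actions, an exactly optimal deterministic policy has mutual information $n\log m$ with its environment. They left open near-optimal policies, stochastic policies and agents with memory. We treat all three. First, the least information in a stochastic policy with normalised expected regret $\delta\le1$ is $n\log m-\Theta_m(n\sqrt\delta)$. This holds for discounted and time-averaged reward, uniformly over $n\ge3$, non-constant rewards and discount rates. Second, we determine the whole trade-off between information and reward, up to an error $O(n^{-1/2}\log^{5/2}(nm))$, for agents with arbitrary memory and for finite-horizon, discounted and time-averaged objectives. Memoryless deterministic policies attain it. Third, for fixed $m$, learning begins to replace initial information at horizons of order $n^2$, and not before.

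\vspace{1em}
\noindent\textbf{Keywords:} World Models, Rate--Distortion Theory, Markov Decision Processes, Bounded Rationality.
\end{abstract}

\section{Introduction}
\subsection{Does good but imperfect performance require a world model?}

One way to measure an agent's knowledge of its world, without assuming anything about its architecture, is to draw the world at random and compute the mutual information between the two. Harwood, Faustino and Altair \cite{hfa} did this for Controlled Markov Processes with $n$ states and $m$ actions. Under the uniform prior they showed that the optimal deterministic policy for a non-constant reward is almost surely unique and is uniformly distributed. Its mutual information with the environment is therefore $n\log m$.

That argument uses only which policy is best, and not by how much. It gives no bound for an agent that collects $99\%$ of the available reward. It also excludes agents that randomise, remember or learn. The conclusion of \cite{hfa} asks for a bound in terms of the distance $\delta$ from optimality, and for extensions to stochastic policies and to memory. We give three answers.

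\begin{enumerate}
\item \emph{Close to optimality} (Theorem \ref{thm:sqrt}). Allowing expected regret $\delta$ lowers the required information by an amount of order exactly $n\sqrt\delta$. The constants depend only on $m$. At $\delta=0$ we recover the discounted and time-averaged theorems of \cite{hfa}.

\item \emph{At every level of performance} (Theorem \ref{thm:curve}). If an agent's memory holds information at most $n\rho$ about the environment, the best attainable reward is $g(\rho)$ up to a vanishing error, for an explicit function $g$. Unlike the value $n\log m$, this curve depends strongly on the goal. With many states and actions, a fraction $\alpha$ of the optimal advantage costs about $\alpha n\log m$ for seeking one state, about $\alpha^2 n\log m$ for a diffuse reward, and only $O_\alpha(n)$ for avoiding one state (Corollary \ref{cor:three}).

\item \emph{With learning} (Theorem \ref{thm:learn}). Suppose only the initial information is limited and $m$ is fixed. The same curve applies for horizons $T=o(n^2)$. If $T/n^2\to\infty$, no initial information is needed.
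\end{enumerate}

\subsection{Related work}

The closest work is \cite{hfa}, from which we take the model and the idea of exploiting relabellings of actions. A second line of work extracts an approximate model from an agent that is competent at many tasks \cite{re,raber}. It has been extended to stochastic policies, average regret and partial observability \cite{cifuentes,nayebi}, and Batra \cite{batra} studies what the optimal actions for all rewards determine. Necessary conditions on memory appear in \cite{nayebi,yamin}, and Zou et al.\ \cite{zou} give a packing lower bound on the information in a memory. In contrast with the recovery results, we assume competence at one arbitrary reward, and we compute the information that this requires.

Minimising mutual information subject to a loss constraint is Shannon's rate--distortion problem \cite{ct}. Arumugam and Van Roy \cite{avr1,avr2} use rate--distortion functions to choose learning targets and bound regret, and Shufaro et al.\ \cite{shufaro} relate accumulated information to Bayesian regret. We know of no earlier evaluation of this function for the environments of \cite{hfa}. For a single decision the solution is the classical logit rule; see Mat\v{e}jka and McKay \cite{mm}. Lemmas \ref{lem:sym} and \ref{lem:one} are versions of that known solution. The new work lies in the dynamics: the states an agent visits depend on the environment, on what the agent knows, and on what it learns.

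Several tools are borrowed. Bounding selection bias by mutual information is due to Russo and Zou \cite{rz}. The moment argument in Lemma \ref{lem:gap} resembles one of Campi and Garatti \cite{cg} for random convex programs. Sub-Gaussianity of Dirichlet vectors is known \cite{ma}, and pre-sampled outcomes and explore-then-commit are standard for bandits \cite{ls}. The spectra of uncontrolled random Markov matrices are studied in \cite{chafai,bcc}. We need mixing estimates that remain valid when the actions are chosen with knowledge of the matrix.

\section{Setup}

Throughout, $n,m\ge2$ and logarithms are natural. The letter $C$ denotes absolute constants, and $c_m,C_m$ denote positive constants depending only on $m$.

\subsection{Environments}

Let $S=\{1,\dots,n\}$ and $A=\{1,\dots,m\}$. The environment is $X=(X_{sa})$, where the \emph{row} $X_{sa}$ is the distribution of the next state after action $a$ in state $s$. Under the uniform prior the rows are independent and uniform on the simplex. Almost surely all entries are positive, and we assume this. We write $X_{-s}$ for the rows at states other than $s$, and $u$ for the uniform distribution on $S$.

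A uniform row $Y$ is a vector of independent standard exponentials divided by their sum, and $\Pp(Y(j)>x)=(1-x)^{n-1}$. For $f:S\to\mathbb R$, the variable $Y\cdot f$ has mean $u\cdot f$ and standard deviation
\[
\sigma(f)=\frac{\|f-u\cdot f\|_2}{\sqrt{n(n+1)}}.
\]
Marginals of log-concave functions are log-concave \cite{prekopa}, so $Y\cdot f$ has a log-concave density when $f$ is non-constant. We use two standard facts \cite[Section 5]{lv}. A log-concave real variable $Z$ of mean $0$ and variance $1$ satisfies
\begin{equation}\label{eq:lc}
\text{density of }Z\le1,\qquad \Pp(|Z|>x)\le e^{1-x}.
\end{equation}

\subsection{Policies}

A \emph{policy} assigns a distribution $\pi(\cdot\mid s)$ on $A$ to each state. A \emph{deterministic policy} is a map $S\to A$. We write $M_\pi$ for the matrix with rows $\sum_a\pi(a\mid s)X_{sa}$.

More generally, an \emph{agent} has a memory $W_t$ taking values in a standard Borel space. The initial memory $W_0$ may depend on $X$ in any way. At time $t$ the agent observes $S_t$ and computes $(A_t,W_{t+1})$ as a fixed measurable function of $(t,W_t,S_t,\xi_t)$, where the $\xi_t$ are fresh independent random seeds. Then $S_{t+1}$ is drawn from $X_{S_tA_t}$. A random policy $\Pi$ is the special case $W_t=\Pi$. The state $S_0$ is independent of $(X,W_0)$ and has law $v_0$. Unless stated otherwise, $v_0=u$.

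\subsection{Rewards}

Let $r:S\to\mathbb R$ be any non-constant reward. An increasing affine change of $r$ does not change the ranking of agents, so we normalise
\[
u\cdot r=0,\qquad \sigma(r)=1.
\]
The one-step rewards $Z_{sa}=X_{sa}\cdot r$ are then i.i.d.\ and satisfy \eqref{eq:lc}. Put $Z_s=(Z_{sa})_{a\in A}$ and $g^*=\E\max_aZ_{sa}$. The density bound and the variance give $1/8\le g^*\le\sqrt m$. Theorem \ref{thm:curve} will show that, for large $n$, an uninformed agent earns about $0$ and an optimal one about $g^*$. Our unit is thus the scale on which knowledge of the environment matters.

The \emph{score} of an agent is
\[
J=\sum_{t\ge0}w_t\,\E\, r(S_{t+1})=\sum_{t\ge0}w_t\,\E Z_{S_tA_t},
\]
where the expectation includes the prior and $\sum_t w_t=1$. The \emph{discounted} objective has $w_t\propto\gamma^t$ with $0<\gamma<1$. The \emph{finite-horizon} objective has $w_t\propto\gamma^t\mathbf 1_{t<T}$ with $0<\gamma\le1$. The \emph{time-averaged} score is the upper limit of the undiscounted finite-horizon scores as $T\to\infty$. For a policy $\pi$, we write $V_\pi(X)$ for the corresponding value with $X$ held fixed.

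\subsection{Mutual Information}

For any random variable $W$, the mutual information $I(X;W)$ is the Kullback--Leibler divergence of the joint law from the product of the marginals. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\Pp F\le \mathrm{KL}(\Pp\,\|\,\Qq)+\log\E_\Qq e^F.
\end{equation}
The least information compatible with expected regret $\delta$ is
\[
R(\delta)=\inf\Big\{I(X;\Pi):\ \E\big[\max_\pi V_\pi(X)-V_\Pi(X)\big]\le\delta\Big\},
\]
where $\Pi$ ranges over random, possibly stochastic, policies. A lower bound on $R(\delta)$ applies in particular to policies that are within $\delta$ of optimal in every environment.

\section{Results}

The proof in \cite{hfa} divides the environments into $m^n$ cells of equal volume. We start by allowing the cells to have soft boundaries. A \emph{relabelling} permutes the actions separately at each state. A kernel $p(\pi\mid x)$ from environments to deterministic policies is \emph{symmetric} if it is unchanged when the same relabelling is applied to $\pi$ and $x$.

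\begin{lemma}\label{lem:sym}
If $p$ is symmetric, every random deterministic policy $\Pi$ satisfies
\[
I(X;\Pi)\ge n\log m+\E\log p(\Pi\mid X).
\]
Equality holds if $\Pi$ is drawn from $p(\cdot\mid X)$.
\end{lemma}
\begin{proof}
Relabellings preserve the prior and act transitively on deterministic policies. Hence $\E\,p(\pi\mid X)=m^{-n}$ for each $\pi$. Apply \eqref{eq:dv} with $e^F=m^np(\Pi\mid X)$ and $\Qq$ the product law. If $\Pi$ is drawn from $p$, it is uniform, and the right side is $H(\Pi)-H(\Pi\mid X)$.
\end{proof}

This solves the problem with the dynamics removed. For $z\in\mathbb R^m$ and $\beta>0$, define
\begin{equation}\label{eq:g}
\ell_\beta(z)=\frac1\beta\log\Big(\frac1m\sum_ae^{\beta z_a}\Big),\qquad
g(\rho)=\inf_{\beta>0}\Big(\frac\rho\beta+\E\,\ell_\beta(Z_s)\Big).
\end{equation}
The function $\ell_\beta$ vanishes at $0$ and is $1$-Lipschitz in the maximum norm. We set $g(\infty)=g^*$.

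\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(i)] Every random deterministic policy satisfies
\[
\frac1n\sum_s\E Z_{s,\Pi(s)}\le g\big(I(X;\Pi)/n\big).
\]
\item[(ii)] For every $\rho\ge0$, some random deterministic policy has $I(X;\Pi)\le n\rho$ and $\frac1n\sum_s\E Z_{s,\Pi(s)}=g(\rho)$.
\item[(iii)] The function $g$ is concave and non-decreasing. It satisfies $0\le g(\rho)\le C\sqrt\rho$ for $\rho\le1$, and $g(\rho)=g^*$ for $\rho\ge\log m$. For $\rho<\log m$,
\[
g(\rho)\le g^*-\frac{(\log m-\rho)^2}{4m}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{lem:sym} with $p_\beta(\pi\mid X)\propto\exp(\beta\sum_sZ_{s,\pi(s)})$ gives
\[
\frac1n\sum_s\E Z_{s,\Pi(s)}\le\frac{I(X;\Pi)}{n\beta}+\E\,\ell_\beta(Z_s),
\]
with equality when $\Pi$ is drawn from $p_\beta$. This proves (i). The information of $p_\beta$ is continuous in $\beta$, with limits $0$ and $n\log m$ at the two ends. This proves (ii) for $0<\rho<\log m$.

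As an infimum of increasing affine functions, $g$ is concave and non-decreasing. Jensen's inequality and \eqref{eq:lc} give $\E\ell_\beta\ge0$ for all $\beta$, and $\E\ell_\beta\le C\beta$ for $\beta\le1/2$. Taking $\beta=\sqrt\rho/2$ gives $g(\rho)\le C\sqrt\rho$. Next, $\max z-\beta^{-1}\log m\le\ell_\beta(z)\le\max z$, so $g(\rho)=g^*$ for $\rho\ge\log m$. A constant policy and the policy $\arg\max_aZ_{sa}$ now give the remaining cases of (ii).

Finally, let $a^*$ maximise $Z_{sa}$ and let $F$ be the distribution function of $Z_{s1}$. The density bound gives
\[
\E\sum_{b\ne a^*}e^{-\beta(Z_{sa^*}-Z_{sb})}\le \frac{m(m-1)}{\beta}\,\E F(Z_{s1})^{m-2}=\frac m\beta.
\]
Thus $g(\rho)\le g^*-(\log m-\rho)/\beta+m/\beta^2$. Take $\beta=2m/(\log m-\rho)$.
\end{proof}

\subsection{Proof Strategy and Notation}

It remains to restore the dynamics, which we do in two ways. In Section \ref{sec:sqrt} the regret may be arbitrarily small, so no additive error is affordable. There we work with the exact Bellman equation. We show that near-ties at a state $s$ are rare even conditionally on $X_{-s}$, and we bound the other factors in the cost of a mistake using $X_{-s}$ alone. In Sections \ref{sec:curve} and \ref{sec:learn} we show that an agent gains little by steering between states, so that Lemma \ref{lem:one} describes each time step.

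For the second approach put $L=12\log(nm)$. Let $\cG$ be the event that all entries of $X$ are at most $L/n$ and all $|Z_{sa}|$ are at most $L$. A union bound gives $\Pp(\cG^c)\le(nm)^{-3}$. Since $|Z_{sa}|\le\|r\|_2\le2n$, the event $\cG^c$ contributes $O(n^{-2})$ to any expected one-step reward. We write $\tilde Z_{sa}$ for $Z_{sa}$ clipped to $[-L,L]$.

\subsection{Near-optimal reward maximisation}\label{sec:sqrt}

Here the objective is discounted or time-averaged, with $\gamma=1$ in the latter case. The Bellman equation is
\begin{equation}\label{eq:bell}
h(s)+c=r(s)+\gamma q(s),\qquad q(s)=\max_aX_{sa}\cdot h.
\end{equation}
Since the rows are positive, its right side is a strict contraction in the seminorm $\osc h=\max h-\min h$. It therefore has a unique solution $(h,c)$ with $u\cdot h=0$. The function $h$ is non-constant, because $r$ is. Put $\Delta(s,a)=q(s)-X_{sa}\cdot h\ge0$.

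The occupancy distribution of a policy $\pi$ is the probability vector solving $\mu_\pi=(1-\gamma)v_0+\gamma\mu_\pi M_\pi$. We have $V_\pi=\mu_\pi M_\pi r$. Substituting \eqref{eq:bell} gives $V_\pi=c+(1-\gamma)v_0\cdot q-\mu_\pi\cdot(q-M_\pi h)$, and hence the standard identity
\begin{equation}\label{eq:regret}
\max_{\pi'}V_{\pi'}-V_\pi=\sum_{s,a}\mu_\pi(s)\pi(a\mid s)\Delta(s,a).
\end{equation}
Let $D_s$ be the difference between the two largest of the numbers $X_{sa}\cdot h$, $a\in A$, divided by $\sigma(h)$. Although $h$ depends on the rows being compared, this gap can be controlled.

\begin{lemma}\label{lem:gap}
For all $\varepsilon\ge0$ we have $\Pp(D_s\le\varepsilon\mid X_{-s})\le m\varepsilon$.
\end{lemma}
\begin{proof}
Fix $X_{-s}$. For a positive row $y$, let $h^y$ solve \eqref{eq:bell} when $y$ is the only row available at $s$. Put $Q(y)=\Pp(Y\cdot h^y\le y\cdot h^y)$, where $Y$ is an independent uniform row.

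Now equip $s$ with $k$ independent uniform rows $y_1,\dots,y_k$, for any $k\ge1$. By uniqueness in \eqref{eq:bell}, row $y_1$ attains the maximum at $s$ if and only if $y_b\cdot h^{y_1}\le y_1\cdot h^{y_1}$ for all $b$. In that case $h=h^{y_1}$. Since $h^{y_1}$ is non-constant and independent of the other $y_b$, ties have probability zero. Exchangeability then gives
\begin{equation}\label{eq:moments}
\E\,Q(y_1)^{k-1}=1/k\qquad(k\ge1).
\end{equation}
Take $k=m$ and condition on $y_1$. By the density bound, the probability that $y_1$ is best and $y_2$ is within $\varepsilon\sigma(h^{y_1})$ of it is at most $\varepsilon Q(y_1)^{m-2}$. By \eqref{eq:moments} this has mean $\varepsilon/(m-1)$. Sum over the $m(m-1)$ ordered pairs of actions.
\end{proof}

In particular, the maximising action $\pi^*(s)$ is almost surely unique. Define the following functions of $X_{-s}$, where $\eta_k=\min_bX_{kb}(s)$:
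\[
\theta_s=\min_{j\ne s,\,a}\Big(X_{ja}(s)+\sum_{k\notin\{j,s\}}X_{ja}(k)\eta_k\Big),\qquad
\kappa_s=\Big(1+\sum_{j\ne s,\,a}\|X_{ja}\|_2^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:weights}
For every $v_0$ and every policy, $\mu_\pi(s)\ge\gamma^2\theta_s/3$. Also $\sigma(h)\ge1/(2\kappa_s)$ and $\E\kappa_s\le C_m$. If $n\ge3$, then $\E[\kappa_s/\theta_s]\le C_mn$.
\end{lemma}
\begin{proof}
The quantity $\theta_s$ bounds from below the chance of reaching $s$ within two steps. The calculations are in Appendix \ref{ap:weights}.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Let $n\ge3$. For every non-constant reward, for the time-averaged objective and every discounted objective, and for all $0\le\delta\le1$,
\[
n\log m-C_m\,n\sqrt\delta\ \le\ R(\delta)\ \le\ n\log m-c_m\,n\sqrt\delta .
\]
For an arbitrary starting distribution, the lower bound holds with $C_m/\gamma$ in place of $C_m$.
\end{theorem}
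\begin{proof}
Put $\lambda_s=\gamma^2\theta_s/3$, except that when $v_0=u$ and $\gamma<1/2$ we put $\lambda_s=1/(2n)$. In both cases $\mu_\pi(s)\ge\lambda_s$ for every policy. Let $d_s=\lambda_sD_s/(2\kappa_s)$. By Lemma \ref{lem:weights}, $\mu_\pi(s)\Delta(s,a)\ge d_s$ whenever $a\ne\pi^*(s)$. Conditioning on $X_{-s}$ and using Lemma \ref{lem:gap},
\[
\Pp(d_s\le x)\le2mx\,\E[\kappa_s/\lambda_s]\le\Lambda x,
\]
where $\Lambda=C_mn$ if $v_0=u$, and $\Lambda=C_mn/\gamma^2$ in general. Hence $\E e^{-\beta d_s}\le\Lambda/\beta$ for all $\beta>0$.

Let $\Pi$ have expected regret at most $\delta$. Using fresh randomness, draw $\hat\Pi(s)$ from $\Pi(\cdot\mid s)$ at each state. By \eqref{eq:regret},
\[
\E\sum_sd_s\mathbf 1\{\hat\Pi(s)\ne\pi^*(s)\}\le\delta.
\]
The $d_s$ are invariant under relabelling, so the kernel
\[
p(\pi\mid X)=\prod_s\frac{\exp(-\beta d_s\mathbf 1\{\pi(s)\ne\pi^*(s)\})}{1+(m-1)e^{-\beta d_s}}
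\]
is symmetric. Data processing and Lemma \ref{lem:sym} give
\[
I(X;\Pi)\ge I(X;\hat\Pi)\ge n\log m-\beta\delta-nm\Lambda/\beta.
\]
Optimising over $\beta$ yields $I(X;\Pi)\ge n\log m-2\sqrt{nm\Lambda\delta}$, which is the lower bound.

For the upper bound we choose at random among suitable actions whose gap is at most $\varepsilon$. This saves information of order $n\varepsilon$ and costs regret of order $\varepsilon^2$. Appendix \ref{ap:upper} gives the construction and proves both estimates.
\end{proof}

\begin{remark}
Since $d_s>0$ almost surely, $\E e^{-\beta d_s}\to0$ as $\beta\to\infty$. The same proof therefore gives $R(0)=n\log m$ for $n=2$ as well.
\end{remark}

\subsection{Reward maximisation with memory}\label{sec:curve}

An agent with memory can let its action depend on the previous state. We therefore describe two consecutive decisions by maps $\pi:S\to A$ and $f:S\times S\to A$. The agent plays $\pi(s)$ at $s$, and then plays $f(s,j)$ if it arrives at $j$. Define
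\[
\Xi_{\pi,f}=\max_{\nu\in[0,L/n]^S,\ z\in[-L,L]^S}\Big|\sum_{s,j}\nu(s)\Big(X_{s,\pi(s)}(j)-\frac1n\Big)\zeta(s,j)\Big|,
\]
where $\zeta(s,j)=z(j)$ if $f(s,j)=\pi(j)$, and $\zeta(s,j)=\tilde Z_{j,f(s,j)}$ otherwise. The free vector $z$ stands in for those rewards that depend on the rows $X_{s,\pi(s)}$. When $f(s,j)=\pi(j)$ for all $s,j$, we write
\[
\Xi_\pi=L\max_{\nu\in[0,L/n]^S}\Big\|\sum_s\nu(s)(X_{s,\pi(s)}-u)\Big\|_1.
\]

\begin{lemma}\label{lem:steer}
For random maps $(\pi,f)$ with any dependence on $X$,
\[
\E\,\Xi_{\pi,f}\le\frac{L^2}{n}\sqrt{2I(X;\pi,f)+4n}.
\]
In particular, $\E\,\Xi_\pi\le CL^{5/2}n^{-1/2}$ for every random $\pi$.
\end{lemma}
\begin{proof}
We first check that a uniform row satisfies
\begin{equation}\label{eq:subg}
\E\,e^{(Y-u)\cdot v}\le e^{\|v\|_\infty^2/(2n)}\qquad(v\in\mathbb R^S).
\end{equation}
Draw $j_1,j_2,\dots$ independently from $Y$. The posterior means
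\[
\E[Y\cdot v\mid j_1,\dots,j_k]=\frac{\sum_jv(j)+\sum_{i\le k}v(j_i)}{n+k}
\]
form a bounded martingale from $u\cdot v$ to $Y\cdot v$. Given the past, its $k$th increment lies in an interval of length $2\|v\|_\infty/(n+k)$. Hoeffding's lemma and $\sum_{k\ge1}(n+k)^{-2}\le1/n$ give \eqref{eq:subg}.

Now fix $(\pi,f)$ and condition on all rows $X_{jb}$ with $b\ne\pi(j)$. The sum defining $\Xi_{\pi,f}$ is affine in each of $\nu$ and $z$. Its absolute value is thus maximised at one of $4^n$ pairs of vertices. At each pair the sum has the form $\sum_s(X_{s,\pi(s)}-u)\cdot v_s$, with fixed vectors satisfying $\|v_s\|_\infty\le L^2/n$. Independence of the rows and \eqref{eq:subg} give
\[
\E\,e^{\beta\Xi_{\pi,f}}\le2\cdot4^n\exp\Big(\frac{\beta^2L^4}{2n^2}\Big)\le\exp\Big(2n+\frac{\beta^2L^4}{2n^2}\Big).
\]
For random $(\pi,f)$, inequality \eqref{eq:dv} now gives $\beta\,\E\Xi_{\pi,f}\le I(X;\pi,f)+2n+\beta^2L^4/(2n^2)$. Optimise over $\beta$. The last claim follows from $I(X;\pi)\le n\log m$.
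\end{proof}

\begin{theorem}\label{thm:curve}
Let $\epsilon=CL^{5/2}n^{-1/2}$. For every non-constant reward, each of the three objectives and every $\rho\in[0,\infty]$, the following hold.
\begin{enumerate}
\item[(a)] Every agent with $\sup_tI(X;W_t)\le n\rho$ has $J\le g(\rho)+\epsilon$.
\item[(b)] Some random deterministic policy with $I(X;\Pi)\le n\rho$ has $J\ge g(\rho)-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove the bounds for each $\E Z_{S_tA_t}$. For $t=0$ they are Lemma \ref{lem:one}. Let $t\ge1$ and $W=(W_{t-1},\xi_{t-1},\xi_t)$, so that $I(X;W)=I(X;W_{t-1})$. The variable $W$ determines maps $\pi,f$ with $A_{t-1}=\pi(S_{t-1})$ and $A_t=f(S_{t-1},S_t)$.

Let $\nu$ be the law of $S_{t-1}$ given $(X,W)$. The memory $W_{t-1}$ is formed before $S_{t-1}$ is drawn, so $\nu$ is either $u$ or a mixture of rows of $X$. On $\cG$ it therefore lies in $[0,L/n]^S$. We have
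\[
\E Z_{S_tA_t}=\E\sum_{s,j}\nu(s)X_{s,\pi(s)}(j)Z_{j,f(s,j)}.
\]
Put $\Pi'=f(S_{t-1},\cdot)$. Taking $z(j)=\tilde Z_{j,\pi(j)}$ in the definition of $\Xi_{\pi,f}$, Lemma \ref{lem:steer} gives
\begin{equation}\label{eq:step}
\Big|\E Z_{S_tA_t}-\frac1n\sum_j\E Z_{j,\Pi'(j)}\Big|\le\frac{CL^2}{n}\sqrt{I(X;W_{t-1})+n}.
\end{equation}

For (a), first suppose $\rho\le\log m$. The right side of \eqref{eq:step} is then at most $CL^{5/2}n^{-1/2}$. Since $\Pi'$ is a function of $(W,S_{t-1})$, we have $I(X;\Pi')\le n\rho+\log n$. A concave function vanishing at $0$ is subadditive, so Lemma \ref{lem:one} gives
\[
\frac1n\sum_j\E Z_{j,\Pi'(j)}\le g\Big(\rho+\frac{\log n}n\Big)\le g(\rho)+C\sqrt{\frac{\log n}n}.
\]
If $\rho>\log m$, use instead that $S_t$ has conditional law $\sum_s\nu(s)X_{s,\pi(s)}$. This gives
\[
\E Z_{S_tA_t}\le\E\max_aZ_{S_ta}\le g^*+\E\,\Xi_\pi+Cn^{-2}\le g^*+\epsilon.
\]

For (b), take the policy of Lemma \ref{lem:one}(ii). Then $\Pi'=\Pi$ and $I(X;\Pi)\le n\log m$, so \eqref{eq:step} gives the claim.
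\end{proof}

\begin{remark}
The error vanishes whenever $\log m=o(n^{1/5})$. The uniform start was used only for $t\le1$. An arbitrary start adds at most $CL(w_0+w_1)$ to the error, and adds nothing in the time-averaged case.
\end{remark}

Combining the theorem with Lemma \ref{lem:one}(iii) extends the square-root bound, up to $\epsilon$, to memory and to finite horizons. An agent whose score is at least $\E\max_{\pi:S\to A}V_\pi(X)-\delta$ has $J\ge g^*-\epsilon-\delta$, and so
\begin{equation}\label{eq:memory}
\sup_tI(X;W_t)\ge n\log m-2n\sqrt{m(\delta+2\epsilon)}.
\end{equation}

Farther from optimality, the answer depends on the goal. For $0<\alpha<1$, let $I_{n,m}(\alpha)$ be the infimum of $\sup_tI(X;W_t)$ over agents whose score is at least $\alpha$ times the best possible score. Call a sequence of normalised rewards \emph{diffuse} if $\|r\|_\infty/\|r\|_2\to0$ as $n\to\infty$.

\begin{corollary}\label{cor:three}
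In each case below, the limit $\rho_m(\alpha)=\lim_{n\to\infty}I_{n,m}(\alpha)/n$ exists and is the same for all three objectives. As $m\to\infty$,
\[
\rho_m(\alpha)=
\begin{cases}
(\alpha+o(1))\log m&\text{if one state is rewarded and the rest are equal},\\
(\alpha^2+o(1))\log m&\text{if the rewards are diffuse},\\
\log\frac1{1-\alpha}-\alpha+o(1)&\text{if one state is penalised and the rest are equal}.
\end{cases}
\]
\end{corollary}
\begin{proof}
We invert \eqref{eq:g} for the three limiting laws of $Z_{sa}$. This is done in Appendix \ref{ap:three}.
\end{proof}

\subsection{Reward maximisation with learning}\label{sec:learn}

Theorem \ref{thm:curve} counts all the information in memory, however it was acquired. We now limit only $I(X;W_0)$, and let the agent keep everything it sees. Each observation adds at most $\log n$ to the information, so Theorem \ref{thm:curve} already covers horizons $T=o(n/\log n)$. The true threshold is much later, because most of what a transition reveals is irrelevant to the reward. The next lemma makes this precise.

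\begin{lemma}\label{lem:fresh}
Let $j_1,\dots,j_K$ be independent draws from a uniform row $Y$. On an extended probability space there is a uniform row $Y'$, independent of the draws, such that $\E(Y\cdot r-Y'\cdot r)^2=2K/(n+K)$.
\end{lemma}
\begin{proof}
Generate the draws first, and let $k_j$ count the occurrences of $j$. The conditional law of $Y$ is Dirichlet$(1+k_1,\dots,1+k_n)$. So we may take $Y(j)\propto E_j+G_j$, where the $E_j$ are standard exponentials, $G_j$ is Gamma$(k_j)$, and all are conditionally independent. Put $Y'(j)\propto E_j$. Then $Y=(1-B)Y'+BY''$, where $B$ is Beta$(K,n)$, $Y''$ is a probability vector, and $Y'$ is independent of $(B,Y'',j_1,\dots,j_K)$. Thus $\E[(Y\cdot r)(Y'\cdot r)]=\E(1-B)=n/(n+K)$. Both factors have second moment $1$.
\end{proof}

\begin{theorem}\label{thm:learn}
Consider any non-constant reward and the undiscounted objective with horizon $T$. Let $\epsilon'=C_mL^{5/2}n^{-1/4}$.
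\begin{enumerate}
\item[(a)] Every agent with $I(X;W_0)\le n\rho$ has $J\le g(\rho)+5\sqrt{mT}/n+\epsilon'$.
\item[(b)] Some agent with constant $W_0$ has $J\ge g^*-C_m(n^2/T)^{1/3}-\epsilon'$.
\end{enumerate}
Hence, for fixed $m$ and $n\to\infty$, the best score with initial information at most $n\rho$ is $g(\rho)+o(1)$ if $T/n^2\to0$, and is $g^*+o(1)$ if $T/n^2\to\infty$.
\end{theorem}
\begin{proof}
Over a long run, no agent visits more than a small fraction of the states over $2T/n$ times. At the other states, Lemma \ref{lem:fresh} replaces the rows by copies with nearly the same rewards that are independent of the observed transitions. This leads to (a). For (b), the agent tries every action a fixed number of times and then commits. Appendix \ref{ap:learn} proves both parts in full. The last sentence follows from them and Theorem \ref{thm:curve}.
\end{proof}

\section{Conclusion}

The value $n\log m$ found in \cite{hfa} is the endpoint of a curve, which we have determined asymptotically. The endpoint is stable: regret $\delta$ saves information of order $n\sqrt\delta$. Randomisation and memory do not improve the limiting curve, and experience does not replace initial information until the horizon is of order $n^2$. The independence of the answer from the reward, however, is special to exact optimality.

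Some limitations remain. The two constants in Theorem \ref{thm:sqrt} do not match in their dependence on $m$. For finite horizons and for agents with memory, we have the square-root bound only with the additive error in \eqref{eq:memory}. We have not found the trade-off when $T/n^2$ tends to a positive constant. We also use the uniform prior throughout, whereas \cite{hfa} allows any density invariant under relabelling. Some restriction is necessary, since such a density can make all actions nearly identical. Finally, our lower bounds apply to agents that ignore part of the state, but the sharp curve under partial observability is open.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:weights}}\label{ap:weights}

Write $\mu=\mu_\pi$ and $M=M_\pi$. From any starting state, the chain visits $s$ at time $0$, $1$ or $2$ with probability at least $\theta_s$. Since $\mu\ge\gamma\mu M\ge\gamma^2\mu M^2$ entrywise,
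\[
3\gamma^{-2}\mu(s)\ge\mu(s)+(\mu M)(s)+(\mu M^2)(s)\ge\theta_s.
\]
The Frobenius norm of $M_{\pi^*}$ is at most $\kappa_s$. As $u\cdot h=0$, equation \eqref{eq:bell} gives
\[
1=\sigma(r)\le\sigma(h)+\sigma(M_{\pi^*}h)\le(1+\kappa_s)\sigma(h)\le2\kappa_s\sigma(h).
\]
Since $\E Y(j)^4\le24n^{-4}$, Minkowski's inequality gives $(\E\kappa_s^4)^{1/2}\le1+5m$.

Now let $n\ge3$ and $p=3(n-1)/4\ge3/2$. Fix $j\ne s$ and $a$, and let $\omega$ be the corresponding sum of $n-1$ terms in the definition of $\theta_s$. The variables $\eta_k$, $k\notin\{j,s\}$, are independent of each other and of $X_{ja}$. From $\Pp(\eta_k\le x)\le mnx$ we get $\E\eta_k^{-3/4}\le4(mn)^{3/4}$. The Dirichlet integral gives
\[
\E\prod_{k\ne j}X_{ja}(k)^{-3/4}=\frac{\Gamma(n)\,\Gamma(1/4)^{n-1}}{\Gamma(n-p)}\le n^p4^{n-1}.
\]
By the inequality of arithmetic and geometric means,
\[
\E\,\omega^{-p}\le(n-1)^{-p}\,n^p4^{n-1}\big(4(mn)^{3/4}\big)^{n-2}\le(Cmn)^p.
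\]
Summing over $(j,a)$ gives $(\E\theta_s^{-p})^{1/p}\le(nm)^{1/p}Cmn\le C_mn$. H\"older's inequality with exponents $3$ and $3/2$ now gives $\E[\kappa_s/\theta_s]\le C_mn$. \qed

\section{The upper bound in Theorem \ref{thm:sqrt}}\label{ap:upper}

Here $v_0=u$. We use $h^y$ and $Q$ from the proof of Lemma \ref{lem:gap}.

\subsection{Two preliminary estimates}

We claim that there is $B\ge1$, depending only on $m$, with two properties.
\begin{enumerate}
\item[(P1)] $\Pp\big(\sigma(h^{X_{s1}})>B\big)\le1/16$.
\item[(P2)] There is a relabelling-invariant event $\mathcal E_s$, determined by $X_{-s}$ and of probability at least $15/16$, on which $M_\pi(s,s)\le7/8$ implies $\mu_\pi(s)\le B/n$ for every policy $\pi$.
\end{enumerate}

Let $\chi>0$ be the minimum of $\sum_k\min(y(k),y'(k))$ over pairs of rows $y,y'$ of $X$. For fixed $m$, with probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{eq:typical}
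\chi\ge1/4\quad\text{and}\quad\|X_{ja}\|_2\le2/\sqrt n\ \text{ for all }j,a.
\end{equation}
Indeed, for independent standard exponentials, the averages of $E_k$, $E_k^2$ and $\min(E_k,E_k')$ over $k\le n$ have means $1$, $2$ and $1/2$. By sixth moments, each deviates by a fixed amount with probability $O(n^{-3})$. A union bound over pairs of rows gives \eqref{eq:typical}.

For (P1), let $M$ be an optimal transition matrix when only $X_{s1}$ is available at $s$, and put $q'=Mh^{X_{s1}}$. Up to an additive constant, $q'=Mr+\gamma Mq'$. Also $\osc(Mq')\le(1-\chi)\osc q'$. Hence $\osc q'\le2\max_{j,a}|Z_{ja}|/\chi$, and
\[
\sigma(h^{X_{s1}})\le1+\sigma(q')\le1+\frac2\chi\Big(\frac1n\sum_{j,a}Z_{ja}^2\Big)^{1/2}.
\]
The expression in parentheses has mean $m$. The variable $1/\chi$ does not depend on $r$ or $\gamma$. It is bounded in probability uniformly in $n$, by \eqref{eq:typical} for large $n$ and by finiteness for the remaining $n$. This proves (P1).

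For (P2), put $v(j)=\max_aX_{ja}(s)$ for $j\ne s$, and $v(s)=0$. Then $\E\|v\|_2^2\le2m/n$. Let $\mathcal E_s$ be the event that $\|v\|_2\le8\sqrt{m/n}$ and that all rows of $X_{-s}$ have norm at most $2/\sqrt n$. For large $n$ its probability is at least $15/16$. On $\mathcal E_s$, the occupancy equation gives $\|\mu_\pi\|_2\le2/\sqrt n+\mu_\pi(s)$. If $M_\pi(s,s)\le7/8$, it also gives
\[
\frac{\mu_\pi(s)}8\le\frac1n+\mu_\pi\cdot v\le\frac{1+16\sqrt m}n+8\sqrt{\frac mn}\,\mu_\pi(s).
\]
This proves (P2) for $n\ge n_0(m)$. For smaller $n$, let $\mathcal E_s$ be the sure event and take $B\ge n_0(m)$.

\subsection{Near-ties are common}

Fix $0<\varepsilon\le1$. Call an action $b\ne\pi^*(s)$ \emph{admissible} at $s$ if $\mathcal E_s$ holds, $X_{sb}(s)\le7/8$ and $\Delta(s,b)\le\varepsilon$. We show that
\begin{equation}\label{eq:adm}
\Pp(\text{some action is admissible at }s)\ge c_m\varepsilon.
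\end{equation}

Put $y=X_{s1}$, $\tau=\sigma(h^y)$ and $z=y\cdot h^y$. By \eqref{eq:moments}, $Q(y)$ has the moments of the uniform law on $[0,1]$, and so has that law. Thus, with probability at least $1/4-2/16=1/8$, the event $\mathcal E_s$ holds, $\tau\le B$, and $1/4\le Q(y)\le1/2$. Fix such a pair $(X_{-s},y)$ and put
\[
F(x)=\Pp\big(Y(s)\le7/8,\ Y\cdot h^y\le x\big).
\]
This is a marginal of the indicator of a convex set, so it is log-concave.

Since $\Pp(Y(s)>7/8)\le1/8$, we have $1/8\le F(z)\le1/2$. The variable $Y\cdot h^y$ has mean $0$ and standard deviation $\tau$. Chebyshev's inequality first gives $z\ge-2\tau$, and then $F(z+5\tau)\ge1-\frac18-\frac19\ge\frac34$. By concavity of $\log F$,
\[
\log F(z)-\log F(z-\varepsilon)\ge\frac{\varepsilon\log(3/2)}{5\tau}\ge\frac{\varepsilon}{13B}.
\]
The conditional probability that action $1$ is optimal and action $2$ is admissible is therefore
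\[
Q(y)^{m-2}\big(F(z)-F(z-\varepsilon)\big)\ge\tfrac18\,4^{2-m}\big(1-e^{-\varepsilon/(13B)}\big).
\]
This proves \eqref{eq:adm}.

\subsection{The policy}

Let $c_m\le1$ be the constant in \eqref{eq:adm}, and let $\bar p\ge c_m\varepsilon$ be the average over $s$ of the probabilities there. Toss an independent coin that lands heads with probability $c_m\varepsilon/\bar p$. On tails, let $\Pi=\pi^*$. On heads, choose each $\Pi(s)$ independently and uniformly from $\pi^*(s)$ and the admissible actions at $s$.

This kernel is symmetric. Conditioning on the coin cannot increase entropy, so Lemma \ref{lem:sym} gives
\[
I(X;\Pi)=n\log m-H(\Pi\mid X)\le n\log m-c_m\varepsilon n\log2.
\]
By (P2), each admissible action that is used contributes at most $B\varepsilon/n$ to \eqref{eq:regret}. The expected regret is thus at most $c_mB\varepsilon^2$. For $\delta>0$ take $\varepsilon=\sqrt{\delta/B}$, and for $\delta=0$ take $\Pi=\pi^*$. \qed

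\section{Proof of Corollary \ref{cor:three}}\label{ap:three}

With independent standard exponentials $E_j$, the variable $Z_{sa}$ has the law of
\[
\Big(\frac1n\sum_jE_j\Big)^{-1}\sum_j\frac{r(j)}n(E_j-1),\qquad\text{where }\sum_j\frac{r(j)^2}{n^2}=1+\frac1n.
\]
In the three cases this converges in law to $E_1-1$, to a standard Gaussian (by Lindeberg's theorem), and to $1-E_1$. The second moments are bounded, so the variables can be coupled to converge in $L^1$. Since $\ell_\beta$ is $1$-Lipschitz, $g$ converges uniformly to the function \eqref{eq:g} of the limiting law. From now on $g$, $g^*$ and $Z$ refer to that law.

By Lemma \ref{lem:one}(iii), the limit $g$ is continuous and strictly increasing on $[0,\log m]$. Theorem \ref{thm:curve} therefore gives
\[
\rho_m(\alpha)=g^{-1}(\alpha g^*)=\sup_{\beta>0}\big(\beta\alpha g^*-\varphi_m(\beta)\big),\qquad\varphi_m(\beta)=\beta\,\E\ell_\beta.
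\]
Jensen's inequality gives $\varphi_m(\beta)\le\log\E e^{\beta Z}$. In the first case $g^*\sim\log m$, and we obtain $\rho_m(\alpha)\ge\alpha g^*-\log(1+\alpha g^*)$. In the second, $g^*\sim\sqrt{2\log m}$, and we obtain $\rho_m(\alpha)\ge(\alpha g^*)^2/2$.

Choosing the best of the first $k$ actions has entropy $\log k$ per state. Lemma \ref{lem:one}(i) thus shows that $g(\log k)$ is at least the expected maximum of $k$ copies of $Z$. Taking $k=\lceil m^{\alpha+\eta}\rceil$ or $k=\lceil m^{\alpha^2+\eta}\rceil$, with $\eta>0$ arbitrarily small, gives the matching upper bounds.

In the third case $g^*=1-1/m$. The law of large numbers gives $\varphi_m(\beta)\to\beta-\log(1+\beta)$. Here uniform integrability holds because $\ell_\beta$ lies between the average of its arguments and $1$. The concave functions $\beta\alpha g^*-\varphi_m(\beta)$ thus converge pointwise on $[0,\infty)$ to $\log(1+\beta)-(1-\alpha)\beta$, which tends to $-\infty$. Their suprema converge to its supremum, which is $\log\frac1{1-\alpha}-\alpha$. \qed

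\section{Proof of Theorem \ref{thm:learn}}\label{ap:learn}

Let $W=(W_0,\xi_0,\xi_1,\dots)$, so that $I(X;W)=I(X;W_0)$. Let $\cF_t$ be the $\sigma$-algebra generated by $W,S_0,\dots,S_t$. We realise the transitions as follows. Each pair $(s,a)$ has a \emph{stack} of independent draws from $X_{sa}$, and its $k$th use reads the $k$th entry. Given $X$, the stacks are independent of each other and of $(W,S_0)$. Let $N(s)$ count the times $t<T$ with $S_t=s$.

\subsection{States are visited almost equally often}

For $t\ge2$, the law of $S_t$ given $X$ and $\cF_{t-2}$ is
\[
u_t=\sum_sX_{S_{t-2}A_{t-2}}(s)\,X_{s,\pi(s)},
\]
where $\pi$ is the agent's decision rule at time $t-1$. Lemma \ref{lem:steer} gives
\begin{equation}\label{eq:mix}
\E\|u_t-u\|_1\le\E\,\Xi_\pi/L+2\Pp(\cG^c)\le CL^{3/2}n^{-1/2}.
\end{equation}
Let $e_s$ be the point mass at $s$. The vectors $e_{S_t}-u_t$ have mean squared norm at most $1$, and are orthogonal in $L^2$ at lags of two or more. Their sum over $2\le t<T$ thus has expected $\ell^1$ norm at most $\sqrt{3nT}$. Hence every agent satisfies
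\begin{equation}\label{eq:visits}
\E\|N/T-u\|_1\le CL^{3/2}n^{-1/4}\qquad\text{if }T\ge n^{3/2}.
\end{equation}

\subsection{Reduction to the final posterior}

For (a) we may assume $\rho\le\log m$, since Theorem \ref{thm:curve} gives $J\le g^*+\epsilon$ for every agent. Put
\[
b_t(s)=\max_a\E[\tilde Z_{sa}\mid\cF_t],\qquad B_t=\frac1n\sum_s\E\,b_t(s).
\]
Each $b_t(s)$ is a submartingale, so $B_t$ is non-decreasing. We claim that
\begin{equation}\label{eq:JB}
J\le B_T+CL^{5/2}n^{-1/4}.
\end{equation}

Suppose first that $T<n^{3/2}$. For $1\le t<T$, use \eqref{eq:step} with $I(X;W_{t-1})\le n\log m+T\log n$. The policy $\Pi'$ there is $\cF_{t-1}$-measurable, so $\frac1n\sum_j\E Z_{j,\Pi'(j)}\le B_T+Cn^{-2}$. The reward at $t=0$ obeys this last bound directly. This gives \eqref{eq:JB}.

Now suppose that $T\ge n^{3/2}$. We have $\E\tilde Z_{S_tA_t}\le\E\,b_t(S_t)$. The submartingale $x_t=b_t(s)+L$ takes values in $[0,2L]$, so $\E(x_t-x_{t-2})^2\le\E x_t^2-\E x_{t-2}^2$. Summing over $t$ and $s$,
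\[
\sum_{2\le t<T}\E\big(b_t(S_t)-b_{t-2}(S_t)\big)^2\le8nL^2.
\]
Replacing $b_t(S_t)$ by $b_{t-2}(S_t)$ thus changes the time average by at most $L\sqrt{8n/T}$. By \eqref{eq:mix}, $\E\,b_{t-2}(S_t)\le B_T+CL^{5/2}n^{-1/2}$. The first two steps contribute $O(L/T)$, and \eqref{eq:JB} follows.

\subsection{Bounding the final posterior}

It suffices to bound $B_T$ for $T\ge n^{3/2}$. For smaller $T$, continue the agent arbitrarily, use $B_T\le B_{\lceil n^{3/2}\rceil}$, and absorb the resulting term in $\epsilon'$.

Let $K=\lceil2T/n\rceil\le3T/n$. Call $s$ \emph{light} if $N(s)\le K$. The fraction of states that are not light is at most $\|N/T-u\|_1$.

Apply Lemma \ref{lem:fresh} to each row and the first $K$ entries of its stack. Do this independently across rows, with auxiliary randomness independent of everything else. We obtain rows $X'_{sa}$, and their rewards $Z'_{sa}=X'_{sa}\cdot r$ satisfy
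\begin{equation}\label{eq:close}
\E\|Z_s-Z'_s\|_\infty\le\sqrt{2mK/n}\le\sqrt{6mT}/n.
\end{equation}
Let $f(s)$ be an action attaining $b_T(s)$, expressed as a fixed measurable function of $(W,S_0,\dots,S_T)$. Define
\[
F=\beta\sum_{s\text{ light}}\big(Z'_{s,f(s)}-\ell_\beta(Z'_s)\big).
\]
Let $\Pp$ be the true law. Let $\Qq$ keep the laws of $W$ and of $(X,X',S_0,\text{stacks})$ but make these two independent. Under $\Pp$ they are conditionally independent given $X$, so $\mathrm{KL}(\Pp\,\|\,\Qq)=I(X;W)\le n\rho$.

We claim that $\E_\Qq e^F=1$. Fix $U\subseteq S$ and $\pi:U\to A$. Consider the event that $U$ is the set of light states and $f|_U=\pi$. This event is determined by $W$, $S_0$, the whole stacks at states outside $U$, and the first $K$ entries of the stacks at states in $U$. To see this, simulate the run, and note that the event fails as soon as a later entry is requested. Under $\Qq$ the event is therefore independent of $(Z'_s)_{s\in U}$. These vectors are independent, and symmetry gives
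\[
\E\exp\big(\beta Z'_{s,\pi(s)}-\beta\ell_\beta(Z'_s)\big)=1.
\]
Summing over $(U,\pi)$ proves the claim.

By \eqref{eq:dv}, $\E_\Pp F\le n\rho$. The function $z\mapsto z_a-\ell_\beta(z)$ is $2$-Lipschitz and vanishes at $0$. We may therefore replace $Z'$ by $Z$ using \eqref{eq:close}, and restore the states that are not light using \eqref{eq:visits}. This gives
\[
B_T\le\frac\rho\beta+\E\,\ell_\beta(Z_s)+\frac{2\sqrt{6mT}}n+CL^{5/2}n^{-1/4}.
\]
Taking the infimum over $\beta$ and using \eqref{eq:JB} proves (a).

\subsection{Learning without initial information}

If $T\le n^2$, a constant policy proves (b), since its score is at least $-\epsilon$ and $g^*\le\sqrt m$. Otherwise put $K=\lceil n(T/n^2)^{2/3}\rceil$. On its first $mK$ visits to $s$, the agent plays each action $K$ times. Afterwards it plays an action $f(s)$ maximising $\hat Z_{sa}$, the mean of $r$ over the first $K$ entries of the stack of $(s,a)$.

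The average of $r^2$ over $S$ is $n+1$, so $\E(\hat Z_{sa}-Z_{sa})^2\le(n+1)/K$. Hence $\E Z_{s,f(s)}\ge g^*-2\sqrt{m(n+1)/K}$. On every trajectory,
\[
\sum_{t<T}Z_{S_tA_t}\ge\sum_sN(s)Z_{s,f(s)}-K\sum_{s,a}\big(\max_bZ_{sb}-Z_{sa}\big).
\]
Taking expectations and using \eqref{eq:visits},
\[
J\ge g^*-2\sqrt{\frac{m(n+1)}K}-\frac{nmKg^*}T-CL^{5/2}n^{-1/4}.
\]
With our choice of $K$, this is (b). \qed

\end{document}
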